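\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{braket}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf Stability Limits of Maximal Quantum Leakage\\ for Shallow-Circuit Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Two encodings of a secret into $N$ qubits can have fidelity close to one while their maximal quantum leakages differ by almost $N$ bits. We determine how much smaller this worst case becomes when both encodings are prepared by circuits of fixed depth $D$, with fixed fidelity and an unrestricted secret alphabet. For product states we find the exact value. For unitary circuits it is $\Theta(\sqrt N)$ on every interaction graph of bounded degree, and $N^{1-2^{-\Theta(D)}}$ with all-to-all connectivity. Little of this improvement survives if the gates are arbitrary channels and $D$ is a large enough constant. On the square grid the worst case is then $N/(\log N)^{1/2+o(1)}$. On suitable graphs of maximum degree three, an exponentially small perturbation of a perfectly private encoding can leak $(1-\eta)N$ bits, at a depth that depends only on $\eta>0$.
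\end{abstract}

\section{Introduction}

Maximal leakage measures how much an observation can help an adversary to guess any function of a secret~\cite{issa}. Its quantum version, maximal quantum leakage, applies when the secret is encoded in a quantum state that the adversary may measure freely~\cite{farokhi}. A leakage guarantee is computed for a model of a device, so it is useful only if it survives small differences between the model and the device.

Zhao, Xiao, and Farokhi~\cite{zhao} bounded the effect of such differences. If two encodings of an alphabet $\mathcal X$ in dimension $d$ have fidelity above $1-\epsilon$ on every symbol, their exponentiated leakages differ by at most $\sqrt\epsilon\min\{|\mathcal X|,d\}$. For $N$ qubits and a large alphabet, this allows the leakage to change by $N-O(1)$ bits at any fixed $\epsilon$, which is nearly its whole range. They asked whether structural assumptions on the encoding lead to better bounds.

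The closest other result is a fidelity bound on the guessing probability due to Pauwels, Pironio, and Tavakoli~\cite{pauwels}. Continuity bounds are also known for classical leakage measures~\cite{diaz} and for quantum R\'enyi conditional entropies, in trace distance~\cite{bluhm,cheng} and in fidelity~\cite{tan}. None of these uses the way the states are prepared, and without such information a change of $N-O(1)$ bits does occur.

In this paper, we take the structural assumption to be small circuit depth. Both the ideal and the perturbed states must be outputs of shallow circuits. The circuits may depend arbitrarily on the secret, and only their outputs are required to be close. We prove upper bounds and construct encodings that show how far any bound can be improved. Table~\ref{tab} collects the results. The answer depends strongly on whether the gates are unitary or dissipative, by which we mean arbitrary channels. On the square grid, for example, it is of order $\sqrt N$ in the first case. In the second it is $N/\sqrt{\log N}$ up to a power of $\log\log N$, once the depth exceeds an absolute constant.

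\begin{table}[t]
\caption{Worst-case change of leakage, in bits, for fixed depth $D$ and fixed fidelity $e^{-\epsilon}$ as $N\to\infty$}
\label{tab}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}ll@{}}
\hline
Class of ideal and perturbed states & Change\\
\hline
Arbitrary & $N-O(1)$\\
Products of qubits & $(\frac{2}{\ln2}+o(1))\sqrt{\epsilon N}$\\
Unitary, any bounded-degree graph & $\Theta(\sqrt N)$\\
Unitary, all-to-all, $D\ge1$ & $N^{1-2^{-\Theta(D)}}$\\
Dissipative, square grid, $D\ge D_0$ & $N/(\log N)^{1/2+o(1)}$\\
Dissipative, some degree-3 graph, $D\ge D(\eta)$ & $\ge(1-\eta)N$\\
\hline
\end{tabular}
\end{table}

Several tools are borrowed. The single-site inequality in Theorem~\ref{thm:product} is a mixed-state form of one used in~\cite{pauwels}. Lemma~\ref{lem:tail} is a variant of the Hamming-weight concentration for peaked shallow circuits in~\cite{bgl}. The dissipative examples start from coset coding for the erasure wiretap channel~\cite{thangaraj,subramanian}. The planar one also uses a two-dimensional code that meets the classical bound of~\cite{bpt}, built from repetition wires as in~\cite{baspin}, together with the thickening operation of~\cite{hastings} and the cluster count of~\cite{kovalev}.

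Section~\ref{sec:prelim} defines the leakage and the circuit classes. Section~\ref{sec:main} proves the bounds and gives the constructions, and Section~\ref{sec:conc} lists the gaps that remain.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\log$ for the binary logarithm and $[N]=\{1,\dots,N\}$. For $S\subseteq[N]$, the operator $\mathsf X_S$ flips the qubits in $S$, and $\ket S=\mathsf X_S\ket{0^N}$. Sums over $P$ run over the $4^N$ Pauli strings. The weight of a Pauli string is the number of its nonidentity factors, and the weight of a binary vector is the number of its nonzero entries. For a subspace $V\subseteq\F^n$ and $R\subseteq[n]$, the projection of $V$ onto the coordinates in $R$ is $V_R$.

\subsection{Distance Measures}
The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. It is multiplicative over tensor products and does not decrease under channels. With the trace distance $\delta=\frac12\|\rho-\sigma\|_1$, it satisfies $(1-\delta)^2\le F\le1-\delta^2$~\cite{wilde}. The orders of growth in Table~\ref{tab} are therefore the same for a fixed small trace distance.

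\subsection{Maximal Quantum Leakage}
An encoding is a family of states $\rho=\{\rho_x\}_{x\in\mathcal X}$, where the finite set $\mathcal X$ is the support of the secret. Its maximal quantum leakage $\Q_\rho$ satisfies
\begin{align}
2^{\Q_\rho}&=\max_{\{E_y\}}\sum_y\max_x\Tr(\rho_xE_y)\label{eq:primal}\\
&=\min\{\Tr Y: Y\ge\rho_x\text{ for all }x\},\label{eq:dual}
\end{align}
where the maximum is over POVMs. The first formula is \cite[Theorem~1]{farokhi}. The second follows from the equivalence with minimum-error discrimination~\cite{xiao} and the dual of that problem~\cite{ykl}. In dimension $d$ we have $0\le\Q_\rho\le\log d$. For diagonal states, $2^{\Q_\rho}=\sum_y\max_x\bra y\rho_x\ket y$, so the leakage adds over independent diagonal encodings of separate secrets.

All our upper bounds use the following observation.

\begin{lemma}\label{lem:dom}
Let $\Phi$ be a positive linear map that multiplies traces by $c$. If $\rho'_x\le\Phi(\rho_x)$ for all $x$, then $\Q_{\rho'}\le\Q_\rho+\log c$.
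\end{lemma}
\begin{proof}
If $Y$ is feasible in \eqref{eq:dual} for $\rho$, then $\Phi(Y)$ is feasible for $\rho'$.
\end{proof}

\subsection{Circuit Classes and Objective}
Let $G$ be a graph whose $N$ vertices are qubits. A circuit of depth $D$ on $G$ starts from a product state and applies $D$ layers of gates. The gates in a layer act on disjoint sets, each of which is a vertex or an edge of $G$. Let $\mathcal U_D(G)$ be the set of outputs when the input is pure and the gates are unitary. Let $\mathcal N_D(G)$ be the set of outputs when the input may be mixed and the gates are arbitrary channels.

The backward light cone of a set of qubits is obtained by passing through the layers in reverse and adding every qubit that shares a gate with the current set. Sets with pairwise disjoint backward light cones are in a product state at the output.

For a class $\mathcal C$ of states and $0<\epsilon\le1$, our object of study is
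\[
\Gamma(\mathcal C,\epsilon):=\sup\,|\Q_\rho-\Q_{\rho'}|.
\]
The supremum is over all finite alphabets and all pairs of encodings with $\rho_x,\rho'_x\in\mathcal C$ and $F(\rho_x,\rho'_x)\ge e^{-\epsilon}$ for every $x$. By symmetry, it suffices to bound $\Q_{\rho'}-\Q_\rho$.

\section{Main Results}
\label{sec:main}

We treat product states first, then unitary circuits, and then dissipative circuits.

\subsection{Product Encodings}

Here each state is a tensor product. The secret need not split into parts, and the way the error is spread over the factors may depend on the secret.

\begin{theorem}\label{thm:product}
Let $\mathcal P$ be the class of product states, pure or mixed, on $(\mathbb C^q)^{\otimes n}$. If $f:=e^{-\epsilon/n}\ge1/q$, then
\[
\Gamma(\mathcal P,\epsilon)=2n\log\Big(\sqrt f+\sqrt{(q-1)(1-f)}\Big).
\]
This value is at most $3\sqrt{qn\epsilon}$ and is attained by pure states.
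\end{theorem}

\begin{proof}
For $s\in(0,1]$, let $\Phi_s(Y)=(1-s)Y+s\Tr(Y)I$. We first show that states $\sigma,\sigma'$ on $\mathbb C^q$ with fidelity $F$ satisfy
\begin{equation}\label{eq:site}
\sigma'\le\Big(F+\frac{1-F}{s}\Big)\Phi_s(\sigma).
\end{equation}
Fix a unit vector $\ket v$ and write $\bra v\sigma\ket v=\sin^2\alpha$ and $\bra v\sigma'\ket v=\sin^2(\alpha+\theta)$, with $\alpha$ and $\alpha+\theta$ in $[0,\pi/2]$. Monotonicity of the fidelity gives $\cos^2\theta\ge F$. By the Cauchy--Schwarz inequality,
\[
\sin^2(\alpha+\theta)\le(\sin^2\alpha+s\cos^2\alpha)\Big(\cos^2\theta+\frac{\sin^2\theta}{s}\Big).
\]
The first factor is $\bra v\Phi_s(\sigma)\ket v$ and the second is at most $F+(1-F)/s$, which proves \eqref{eq:site}.

Let $F_1,\dots,F_n$ be the fidelities between the factors of $\rho_x$ and $\rho'_x$. Their product is at least $f^n$, so their mean is at least $f$. The inequality of arithmetic and geometric means now gives
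\[
\prod_i\Big(F_i+\frac{1-F_i}{s}\Big)\le\Big(f+\frac{1-f}{s}\Big)^n.
\]
Take the tensor product of \eqref{eq:site} over all factors. Since $\Phi_s$ is completely positive, Lemma~\ref{lem:dom} yields
\[
2^{\Q_{\rho'}-\Q_\rho}\le\Big(f+\frac{1-f}{s}\Big)^n\big(1+(q-1)s\big)^n.
\]
The choice $s^2=(1-f)/((q-1)f)\le1$ gives the stated value. Since $1-f\le\epsilon/n$, that value is at most $(2/\ln2)\sqrt{qn\epsilon}$.

For equality, let $\ket+=q^{-1/2}\sum_j\ket j$ and
\[
\ket{\phi_j}=\sqrt f\ket++\sqrt{\frac{1-f}{q-1}}\,\big(\sqrt q\ket j-\ket+\big).
\]
Encode $x\in[q]^n$ ideally as $\ket+^{\otimes n}$, and after perturbation as $\bigotimes_i\ket{\phi_{x_i}}$. The fidelity is $f^n$ and $\Q_\rho=0$. A computational-basis measurement in \eqref{eq:primal} attains the bound, because $\sqrt q\braket{j|\phi_j}=\sqrt f+\sqrt{(q-1)(1-f)}$.
\end{proof}

The cases $(n,q)=(1,2^N)$ and $(N,2)$ give the first two rows of Table~\ref{tab}. For $n=1$, the expression agrees with the vacuum-component bound of~\cite{pauwels} for $q$ states.

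Some structure is needed even to improve the constants in~\cite{zhao}, although the fidelity and relative-entropy bounds there look loose on random instances. Let $|\mathcal X|=d\ge3$ and $0<\delta\le1-2/d$. Let $\rho^\pm_x$ be diagonal, with mass $(1\pm\delta)/2$ on $\ket x$ and the rest spread evenly. The exponentiated leakages are $d(1\pm\delta)/2$ and the fidelity is $1-\delta^2$, so the bound $d\sqrt{1-F}$ is attained. The relative entropy is $\delta\log\frac{1+\delta}{1-\delta}$, so \cite[Corollary~2]{zhao} is attained up to a factor $1+O(\delta^2)$.

\subsection{Unitary Circuits}

Two shallow circuits with nearly the same output need not have similar gates, so we do not compare them gate by gate. We show instead that one output is dominated by a noisy copy of the other, for Pauli noise that does not depend on the secret.

\begin{lemma}\label{lem:pauli}
Let $\ket\psi=U\ket{0^N}$ for a unitary $U$, and let $\sigma$ be a state. Let $\mathbf S$ be the random set with $\Pr[\mathbf S=S]=\bra SU^\dagger\sigma U\ket S$. Suppose that $g$ and $h$ take nonnegative integer values and that, for all $S$,
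\[
U\mathsf X_SU^\dagger\in\operatorname{span}\{P:h(P)\le g(S)\}.
\]
Then, for every $t\in(0,1]$,
\[
\sigma\le\E\big[t^{-g(\mathbf S)}\big]\sum_Pt^{h(P)}P\ket\psi\!\bra\psi P.
\]
\end{lemma}

\begin{proof}
Both sides are linear in $\sigma$, so assume $\sigma=\ket\phi\!\bra\phi$. Write $U^\dagger\ket\phi=\sum_Sc_S\ket S$, and define $a_P$ by
\[
\sum_Sc_S\,U\mathsf X_SU^\dagger=\sum_Pa_PP.
\]
This operator maps $\ket\psi$ to $\ket\phi$. Both expansions are orthonormal for the normalized Hilbert--Schmidt inner product, so $\sum_P|a_P|^2=1$. The orthogonal projection onto $\operatorname{span}\{P:h(P)>j\}$ removes every term with $g(S)\le j$. Hence, for all $j$,
\[
\sum_{h(P)>j}|a_P|^2\le\sum_{g(S)>j}|c_S|^2=\Pr[g(\mathbf S)>j].
\]
As $t^{-j}$ is nondecreasing in $j$, it follows that $\sum_P|a_P|^2t^{-h(P)}\le\E[t^{-g(\mathbf S)}]$. Finally, for every vector $\ket v$, the Cauchy--Schwarz inequality gives
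\[
|\!\braket{v|\phi}\!|^2\le\Big(\sum_P\frac{|a_P|^2}{t^{h(P)}}\Big)\sum_Pt^{h(P)}|\!\bra vP\ket\psi\!|^2.
\]
\end{proof}

Call a set of vertices of a graph \emph{stable} if no two of them are adjacent.

\begin{lemma}\label{lem:tail}
Let $J$ be a graph on $[N]$ with all degrees below an integer $\chi$. Let $\mathbf S\subseteq[N]$ be random with $\Pr[\mathbf S=\emptyset]\ge e^{-\epsilon}$. Suppose that the events $\{i\in\mathbf S\}$, $i\in I$, are mutually independent whenever $I$ is stable. If $\nu(S)$ is the largest size of a stable subset of $S$, then $\E[z^{\nu(\mathbf S)}]\le e^{\chi\epsilon z}$ for all $z\ge1$.
\end{lemma}

\begin{proof}
Put $p_i=\Pr[i\in\mathbf S]$. For stable $I$ we have $e^{-\epsilon}\le\prod_{i\in I}(1-p_i)$, so $\sum_{i\in I}p_i\le\epsilon$. Greedy coloring splits $[N]$ into $\chi$ stable sets, so $\sum_ip_i\le\chi\epsilon$. Therefore
\[
\E[z^{\nu(\mathbf S)}]\le\sum_{I\text{ stable}}z^{|I|}\Pr[I\subseteq\mathbf S]\le\prod_i(1+zp_i)\le e^{\chi\epsilon z}.
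\]
\end{proof}

\begin{theorem}\label{thm:local}
Let $N\ge2$, and suppose that every ball of radius $5D$ in $G$ has at most $v$ vertices. Then
\[
\sqrt{\epsilon N}\le\Gamma(\mathcal U_D(G),\epsilon)\le3\cdot2^v\sqrt{v\epsilon N}.
\]
\end{theorem}

\begin{proof}
Fix $x$. Let $U$ be the circuit for $\rho_x$, including the single-qubit gates that prepare its input from $\ket{0^N}$. Define $\mathbf S$ as in Lemma~\ref{lem:pauli} with $\sigma=\rho'_x$. Then $\Pr[\mathbf S=\emptyset]=F(\rho_x,\rho'_x)\ge e^{-\epsilon}$.

Up to final single-qubit gates, $U^\dagger\rho'_xU$ is the output of a circuit of depth $2D$. Qubits at distance greater than $4D$ have disjoint backward light cones in this circuit. Lemma~\ref{lem:tail} thus applies with $\chi=v$, where $J$ joins distinct qubits at distance at most $4D$.

Every point of $S$ lies within distance $4D$ of a fixed largest stable subset of $S$. Also, $U\mathsf X_SU^\dagger$ is supported within distance $D$ of $S$. Hence Lemma~\ref{lem:pauli} applies with $g=\nu$, and with $h(P)$ the least number of balls of radius $5D$ that cover the support of $P$. This function $h$ does not depend on $x$, and
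\[
\sum_Pt^{h(P)}\le\sum_j\binom Nj4^{vj}t^j\le e^{4^vtN}.
\]
Lemmas~\ref{lem:dom}--\ref{lem:tail} give
\[
(\Q_{\rho'}-\Q_\rho)\ln2\le v\epsilon/t+4^vtN.
\]
Taking $t=2^{-v}\sqrt{v\epsilon/N}\le1$ proves the upper bound.

For the lower bound, use the pure example in Theorem~\ref{thm:product} with $q=2$ and $n=N$. Here $f\ge1/2$ and $1-f\ge\epsilon/(2N)$, so
\[
N\log\big(1+2\sqrt{f(1-f)}\big)\ge2N\sqrt{f(1-f)}\ge\sqrt{\epsilon N}.
\]
\end{proof}

On the complete graph $K_N$, the secret can also choose which qubits interact. This changes the exponent.

\begin{theorem}\label{thm:all}
For all $D\ge1$,
\begin{align*}
\Gamma(\mathcal U_D(K_N),\epsilon)&\le7N(\epsilon/N)^{1/(32^D+1)},\\
\Gamma(\mathcal U_D(K_N),\epsilon)&\ge\tfrac12N(\epsilon/N)^{1/(2^D+1)}-2^D.
\end{align*}
\end{theorem}

\begin{proof}
Define $U$ and $\mathbf S$ as in the previous proof. Now let $J$ join two qubits when their backward light cones in the depth-$2D$ circuit intersect. Each cone has at most $4^D$ qubits, and each qubit lies in at most $4^D$ cones. So Lemma~\ref{lem:tail} applies with $\chi=16^D$, and coloring shows that $|S|\le\chi\nu(S)$.

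Put $\lambda=32^D$. The operator $U\mathsf X_SU^\dagger$ acts on at most $2^D|S|\le\lambda\nu(S)$ qubits. Apply Lemma~\ref{lem:pauli} with $g=\lambda\nu$ and with $h$ the Pauli weight. Although $J$ depends on $x$, the function $h$ does not. Since $\sum_Pt^{h(P)}=(1+3t)^N$, we obtain
\[
(\Q_{\rho'}-\Q_\rho)\ln2\le\chi\epsilon t^{-\lambda}+3tN.
\]
For $t=(\chi\epsilon/N)^{1/(\lambda+1)}$ the right side is $4tN$. If this $t$ exceeds one, the bound $4tN$ holds because $\Q_{\rho'}\le N$. The upper bound follows from $\chi^{1/(\lambda+1)}\le16^{1/33}<1.1$.

For the lower bound, put $\ell=2^D$, $T=(\epsilon N^\ell)^{1/(\ell+1)}$, $j=\lfloor T/(2\ell)\rfloor$ and $u=j\ell$. If $j=0$, the claimed bound is negative, so assume $j\ge1$. The secret is a $u$-element subset of $[N]$, and the ideal state is always $\ket{0^N}$. To perturb it, split the subset into $j$ blocks of size $\ell$ and put each block in the state
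\[
\sqrt f\ket{0^\ell}+\sqrt{1-f}\ket{1^\ell},\qquad f=e^{-\epsilon/j}.
\]
A binary tree of CNOT gates does this in depth $D$, and the fidelity is $e^{-\epsilon}$. A computational-basis measurement returns the secret with probability $(1-f)^j$, and $1-f\ge\epsilon/(2j)\ge\epsilon/u$. Thus
\[
2^{\Q_{\rho'}}\ge\binom Nu\Big(\frac\epsilon u\Big)^j\ge\Big(\frac Tu\Big)^{(\ell+1)j}\ge2^u,
\]
and $u\ge T/2-\ell$.
\end{proof}

For fixed $\epsilon$, Theorem~\ref{thm:all} locates the depth at which the leakage per qubit stops being stable. The worst-case change is $o(N)$ for $D\le\frac16\log\log N$, and at least $(\frac14-o(1))N$ for $D\ge\lceil\log\log N\rceil$.

The proofs of Theorems~\ref{thm:local} and~\ref{thm:all} did not use purity of $\rho'_x$. Their upper bounds therefore also control the \emph{increase} $\Q_{\rho'}-\Q_\rho$ when the ideal circuit is unitary and the perturbed one is dissipative, with the same depth and graph. We next show that this fails when both are dissipative.

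\subsection{Dissipative Circuits on the Square Grid}

\begin{theorem}\label{thm:grid}
Let $G_N$ be the $\sqrt N\times\sqrt N$ grid. There are absolute constants $D_0$ and $c>0$ with the following property. For each $D\ge D_0$ there is a constant $C_D$ such that, for all large perfect squares $N$ and all $\epsilon\in[1/N,1]$,
\[
\frac{cN}{\sqrt{\log N}\,(\log\log N)^{3/2}}\le\Gamma(\mathcal N_D(G_N),\epsilon)\le\frac{C_DN}{\sqrt{\log N}}.
\]
The lower bound holds already for diagonal encodings at trace distance at most $N^{-2}$.
\end{theorem}

The lower bound uses the fact that the sum in \eqref{eq:primal} can be dominated by outcomes that are rare under every secret. We mask a codeword and reveal a sparse random set of its coordinates, which almost never discloses anything about it. Each revealed coordinate also shows a few unrelated secret bits, which we call its tag. The tags move the weight of \eqref{eq:primal} to outcomes in which nearly every coordinate is revealed, and there the codeword can be read up to the mask.

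To make this precise, let $A$ and $B$ be binary matrices with $BA=0$, and put
\[
V=\im A\ \subsetneq\ W=\ker B\ \subseteq\ \F^n.
\]
Fix $p=1/800$. The secret is $x=(b,u_1,\dots,u_n)$, with $b\in W$ and tags $u_i\in\F^{20}$. Draw a uniform binary vector $z$, and a set $R\subseteq[n]$ that contains each coordinate independently with probability $p$. Set $y=Az$ in the ideal encoding $\rho$, and $y=b+Az$ in the perturbed encoding $\rho'$. In both, the $22$ output bits at coordinate $i$ are $(1,y_i,u_i)$ if $i\in R$, and all zero otherwise.

\begin{lemma}\label{lem:mask}
Suppose that all rows and columns of $A$ and $B$ have weight at most five. Let $k_0=\dim(W/V)$, and let $d_1$ and $d_2$ be the least weights in $V^\perp\setminus W^\perp$ and in $W\setminus V$, respectively. Then, for all $x$,
\begin{align*}
\tfrac12\|\rho_x-\rho'_x\|_1&\le n2^{-d_1},\\
2^{\Q_{\rho'}-\Q_\rho}&\ge2^{k_0}(1-n2^{-d_2}).
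\end{align*}
\end{lemma}

\begin{proof}
We begin with a cluster estimate. Let $M$ have $n$ columns, with row and column weights at most five. Let $Z\subsetneq\ker M$ be a subspace, and let $d$ be the least weight in $\ker M\setminus Z$. Select each coordinate independently with probability at most $1/800$. We claim that the selected set supports a vector of $\ker M\setminus Z$ with probability at most $n2^{-d}$.

Join two coordinates if they occur in a common row of $M$. All degrees are at most $20$. The restriction of a vector in $\ker M$ to a connected component of its support is again in $\ker M$. If the vector is outside $Z$, so is one of these restrictions. Its support then contains a connected set of size $d$. Every such set is the range of a walk of length $2(d-1)$ around a spanning tree, so there are at most $n\,400^d$ of them. A union bound proves the claim.

Given $R$, the revealed vector $y_R$ is uniform on $V_R$ in the ideal encoding and on $b_R+V_R$ in the perturbed one. These laws agree if $V_R=W_R$. Otherwise $R$ supports a vector of $V^\perp\setminus W^\perp$. The estimate with $M=A^{\mathsf T}$ and $Z=W^\perp$ gives the bound on the trace distance.

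Let $\pi$ be the law of $R$. For an outcome $(R,y_R,u_R)$, the largest probability over all secrets in the perturbed encoding is $\pi(R)/|V_R|$ if $y_R\in W_R$, and zero otherwise. The same holds for the ideal encoding with the condition $y_R\in V_R$. Hence
\[
2^{\Q_{\rho'}-\Q_\rho}
=\frac{\sum_R\pi(R)\,2^{20|R|}\,|W_R|/|V_R|}{\sum_R\pi(R)\,2^{20|R|}}
=\E\,\frac{|W_{\widetilde R}|}{|V_{\widetilde R}|}.
\]
Here $\widetilde R$ \emph{omits} each coordinate independently with probability
\[
\frac{1-p}{1-p+2^{20}p}\le\frac{800}{2^{20}}\le\frac1{800}.
\]
The natural surjection $W/V\to W_{\widetilde R}/V_{\widetilde R}$ is a bijection unless some vector of $W\setminus V$ vanishes on $\widetilde R$. By the estimate with $M=B$ and $Z=V$, this has probability at most $n2^{-d_2}$. In all other cases the ratio equals $2^{k_0}$.
\end{proof}

We now construct suitable matrices in the plane.

\begin{lemma}\label{lem:code}
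For every even $k\ge2$ and every integer $w\ge2$, there are matrices $A,B$ as in Lemma~\ref{lem:mask} with
\[
k_0\ge k/2,\qquad d_1\ge k^2w/10,\qquad d_2\ge w.
\]
Moreover, the coordinates of $y$ and $z$ can be placed on $[(k+1)w]^2$ so that each point holds at most ten coordinates of $y$ and six of $z$, and each coordinate of $Az$ depends only on coordinates of $z$ within grid distance two.
\end{lemma}

\begin{proof}
Choose $H\in\F^{(k/2)\times k}$ whose kernel has no nonzero vector of weight at most $k/10$. A uniformly random matrix works with positive probability, since there are fewer than $2^{0.47k}$ such vectors and each lies in the kernel with probability $2^{-k/2}$.

\emph{Planar layout.} For $i\in[k]$, $j\in[k/2]$ and $a\in[kw]$, place a variable $\alpha_{i,a}$ at $(a,iw)$ and a variable $\beta_{j,a}$ at $(jw,a)$. With $\beta_{j,0}:=0$, impose the checks
\begin{align*}
\alpha_{i,a}+\alpha_{i,a-1}&=0\quad(a\ge2),\\
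\beta_{j,a}+\beta_{j,a-1}+\sum_{i:\,iw=a}H_{ji}\,\alpha_{i,jw}&=0,\\
\beta_{j,kw}&=0.
\end{align*}
Place each check at its first variable, and let $M$ be the matrix of this system. Its rows and columns have weight at most three, and each check involves variables within distance one. Each point holds at most two variables and three checks.

In a solution, horizontal wire $i$ repeats a bit $c_i$, and vertical wire $j$ accumulates $(Hc)_j$ and forces it to vanish. Thus $\ker M\cong\ker H$ has dimension at least $k/2$, and its nonzero vectors have weight at least $(k/10)\,kw$.

\emph{Thickening.} A vector of $\F^n$ consists of blocks $y^1,\dots,y^w$ indexed by variables and blocks $s^1,\dots,s^{w-1}$ indexed by checks. The vector $z$ consists of blocks $z^1,\dots,z^w$ indexed by checks. Define
\begin{align*}
Az&=\big((M^{\mathsf T}z^\tau)_{\tau\le w};\,(z^\tau+z^{\tau+1})_{\tau<w}\big),\\
B\big((y^\tau);(s^\tau)\big)&=\big(y^\tau+y^{\tau+1}+M^{\mathsf T}s^\tau\big)_{\tau<w}.
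\end{align*}
Then $BA=0$, and all row and column weights are at most five.

Take a vector of $W$, and add $Az$ with $z^1=0$ and $z^{\tau+1}=z^\tau+s^\tau$. The result is $(y^1,\dots,y^1;0)$. Every vector of this form lies in $W$, and it lies in $V$ exactly when $y^1\in\im M^{\mathsf T}$. Hence $k_0$ is the codimension of $\im M^{\mathsf T}$, which is $\dim\ker M\ge k/2$.

For a vector of $W\setminus V$, all blocks $y^\tau$ lie in the same nonzero coset of $\im M^{\mathsf T}$. So $d_2\ge w$.

Now let $((c^\tau);(e^\tau))\in V^\perp$ and $\bar c=\sum_\tau c^\tau$. Testing against $Az$ with $z^1=\dots=z^w$ shows that $\bar c\in\ker M$. If $\bar c=0$, the vector is also orthogonal to every $(y^1,\dots,y^1;0)$, and hence to $W$. Otherwise its weight is at least that of $\bar c$. So $d_1\ge k^2w/10$.

Finally, place each coordinate with superscript $\tau$ at the position of its variable or check, shifted by $(\tau,\tau)$. Every unshifted position has an entry divisible by $w$, so each point receives coordinates from at most two values of $\tau\in[w]$. This gives the counts ten and six. The distance bound follows from the formula for $A$.
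\end{proof}

To turn such constructions into circuits we use a standard routing fact. Consider commuting two-qubit gates on a graph of bounded degree. If each gate joins qubits at bounded distance and each qubit occurs in boundedly many gates, then the gates can be run in bounded depth. Indeed, fix a shortest path for each gate. Each path meets boundedly many others, so the paths split into boundedly many vertex-disjoint families. For each family in turn, swap along the paths, apply the gates, and swap back.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:grid}:}
For the lower bound, put $w=\lceil4\log k\rceil$, and let $k$ be the least positive even integer with $k^2w\ge30\log N$. Then $k^2w=\Theta(\log N)$ and $w=\Theta(\log\log N)$. Take $A,B$ from Lemma~\ref{lem:code}. Since $n\le10(k+1)^2w^2$, we have $n2^{-d_2}\le1/2$ for large $N$. By Lemma~\ref{lem:mask}, the leakage increases by at least $k/2-1$, while the trace distance is at most $nN^{-3}$.

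Replace each point of the layout by a $16\times16$ patch of qubits. This has room for its at most $10\cdot22+6$ bits, and unused qubits stay in $\ket0$. The product input holds the uniform bits $z$, the independent flags that define $R$, the tags, and either $b$ or $0$ in the data qubits. The circuit has three stages. It adds $Az$ to the data by CNOT gates, resets each data or tag qubit whose flag is zero, and resets $z$. The gates within each stage commute. By the routing fact, the depth is at most an absolute constant $D_0$.

Tile the grid with $T=\Theta(N/(kw)^2)$ independent copies, each with its own secret. Since $Tn\le N$, the total trace distance is at most $N^{-2}$. The fidelity is then at least $(1-N^{-2})^2\ge e^{-1/N}$. The leakages add, so
\[
\Q_{\rho'}-\Q_\rho\ge T\Big(\frac k2-1\Big)=\Omega\Big(\frac{N}{(k^2w)^{1/2}\,w^{3/2}}\Big).
\]
This is the claimed lower bound.

For the upper bound, note first that discarding a set $C$ of qubits lowers the leakage by between $0$ and $2|C|$ bits. Indeed, summing $P\sigma P$ over the Pauli strings on $C$ gives
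\[
\sigma\le2^{|C|}\,I_C\otimes\Tr_C\sigma.
\]
We may therefore apply Lemma~\ref{lem:dom} both to $\Tr_C$ and to $Y\mapsto2^{|C|}I_C\otimes Y$.

Let $r=\lfloor(\frac12\log N)^{1/2}\rfloor$. Keep a periodic array of complete $r\times r$ squares, separated by corridors of width $2D$. Discard the set $C$ of remaining qubits, for which
\[
|C|=O\big(DN/r+(r+D)\sqrt N\big).
\]
The squares have disjoint backward light cones. Both reduced encodings therefore consist of product states with local dimension $q=2^{r^2}\le\sqrt N$, and their fidelity is still at least $e^{-\epsilon}$. Theorem~\ref{thm:product} gives
\[
|\Q_\rho-\Q_{\rho'}|\le2|C|+3N^{3/4}\le\frac{C_DN}{\sqrt{\log N}}.
\]
\hfill$\blacksquare$

\subsection{Dissipative Circuits on Graphs of Degree Three}

The upper bound just proved relies on cutting the grid into small pieces at low cost. Bounded degree alone does not replace this property.

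\begin{theorem}\label{thm:sparse}
For every $\eta\in(0,1)$ there are $D$ and $c>0$ such that the following holds for all large $N$. There are a graph $G$ on $N$ vertices with maximum degree three, and diagonal encodings with $\rho_x,\rho'_x\in\mathcal N_D(G)$, such that
\[
\Q_\rho=0,\qquad\Q_{\rho'}\ge(1-\eta)N,
\]
and $\frac12\|\rho_x-\rho'_x\|_1\le2^{-cN}$ for all $x$.
\end{theorem}

\begin{proof}
Fix an integer $\ell\ge16/\eta$. By Gallager's theorem~\cite[Ch.~2]{gallager}, there is $\kappa\in(0,1)$ with the following property. For every large multiple $n$ of $\ell$, with $r=3n/\ell$, some $M\in\F^{r\times n}$ has column weight three, row weight $\ell$, and no nonzero kernel vector of weight below $\kappa n$. Put $p=\kappa/2$ and $m=\lceil\ell\log(1/p)\rceil\ge\ell$.

The secret is a matrix $x\in\F^{n\times m}$. Draw $Z\in\F^{r\times m}$ uniformly. Set $Y=M^{\mathsf T}Z$ in the ideal encoding and $Y=x+M^{\mathsf T}Z$ in the perturbed one. Each row of $Y$ has an independent flag that equals one with probability $p$. The rows with flag zero, and all of $Z$, are then reset to zero. The ideal state does not depend on $x$, so $\Q_\rho=0$.

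If fewer than $\kappa n$ rows are revealed, the corresponding rows of $M^{\mathsf T}$ are linearly independent. The revealed rows of $Y$ are then jointly uniform in both encodings. By Hoeffding's inequality, the trace distance is at most $e^{-\kappa^2n/2}$.

With probability $p^n2^{-rm}$, all rows are revealed and $Z=0$, so that the perturbed output shows $x$. Hence
\[
\Q_{\rho'}\ge nm-rm-n\log(1/p)\ge nm(1-4/\ell).
\]
The construction uses $N_0=n(m+1)+rm\le nm(1+4/\ell)$ qubits, so $\Q_{\rho'}\ge(1-8/\ell)N_0\ge(1-\eta/2)N_0$.

To define $G$, arrange each row of $Y$ with its flag along a path, and each row of $Z$ along a path. For every nonzero entry of $M$, join the two corresponding paths by an edge. As $m\ge\ell$, these edges can be given distinct endpoints, so the maximum degree is three. Each CNOT or controlled reset joins qubits at distance at most $2m+1$, and each qubit occurs in at most $m$ of them. The routing fact gives a depth that depends only on $\eta$. For general $N$, take the largest admissible $n$ with $N_0\le N$ and add a bounded number of idle qubits.
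\end{proof}

\section{Conclusion}
\label{sec:conc}

We have determined how far the perturbation bounds of~\cite{zhao} can be improved when both encodings come from circuits of constant depth. For unitary circuits on bounded-degree graphs, the worst-case change of leakage falls from about $N$ bits to order $\sqrt N$, and no further. For dissipative circuits of large enough constant depth, the gain is only a factor $(\log N)^{1/2+o(1)}$ on the square grid. On some graphs of degree three, the change remains arbitrarily close to one bit per qubit.

Two quantitative gaps remain. The bounds in Theorem~\ref{thm:grid} differ by a factor of order $(\log\log N)^{3/2}$, and Theorem~\ref{thm:all} leaves the base of the depth dependence between $2$ and $32$.

\end{document}
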